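# Class conditional conformal prediction for dependent multiple inputs by paired calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction turns a classifier into sets of labels with a prescribed coverage. When $m$ views of one item are available, these sets can be shrunk by aggregating the conformal p-values of the views. Fermanian, Hebiri and Salmon (2025) calibrate such aggregations by proving that, under exchangeability, the ordered p-values are uniformly distributed. They leave open the case of dependent views. We extend their theorem to views that share an arbitrary latent item. On monotone events, the uniform law holds up to $10m\rho$, where $\rho$ depends only on the law of *two* views. This bound is optimal up to the constant, and $\rho=0$ gives the original theorem. From $N$ calibration items seen twice, we then build a single correction that makes every monotone aggregation valid in finite samples, whatever the strength of the dependence. If the views happen to be independent, the correction vanishes as soon as $N\gg m^2\log m$. For large calibration sets, this threshold is optimal among corrections common to all aggregations. Up to a factor $(\log\log m)^2$, it is also necessary for methods tailored to one aggregation.

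## 1 Introduction

On platforms such as Pl@ntNet, a user submits several photographs of a plant and receives a list of candidate species. Fermanian, Hebiri and Salmon (2025), hereafter FHS, compute a conformal p-value for each photograph and aggregate these p-values using their exact joint law.

That law requires photographs of one plant to behave like photographs of different plants of the same species. FHS report that real submissions violate this condition and that coverage is then lost. Calibrating the aggregated score directly would require, in each class, items with as many views as the test item. We show that two views per item suffice, and we determine how many such items are needed.

**Setting.** A score $s:\mathcal X\times[K]\to\mathbb R$ is given. For each class $y$, the calibration set contains $n\ge1$ items seen once. From Section 4 on, it also contains $N$ other items seen twice, called *pairs*. The test item has label $Y$ and is seen $m\ge2$ times. We want a small set $\mathcal C$ such that
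$$\mathbb P(y\in\mathcal C\mid Y=y)\ge1-\alpha\qquad\text{for all }y\in[K].\tag{1}$$

**Notation.** Classes are treated separately, so we fix $y$, condition on $Y=y$, and drop $y$ from the notation. The scores of the single views are $S_1,\dots,S_n$, and those of the test views are $S_{n+1},\dots,S_{n+m}$. We write $\lambda$ for Lebesgue measure on $[0,1)$, $|I|=\lambda(I)$, and $b=\lceil\log_2m\rceil$. The letters $c,C$ denote positive constants, universal unless indexed. Finally,
$$\Psi(x)=x\sqrt{\log(e/x)}\ \text{ for }0<x\le1,\qquad\Psi(0)=0,\qquad\Psi(x)=1\ \text{ for }x\ge1.$$

**Contributions.**

**1.** We extend the joint law of FHS to dependent views, with an error that is controlled by two views and does not depend on $n$ (Section 3).

**2.** We correct every monotone aggregation so that (1) holds with no error term and no prior bound on the dependence (Section 4).

**3.** We prove lower bounds for both results (Section 5).

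All proofs are in Appendix A.

## 2 Background and related works

### 2.1 Conformal p-values for multiple inputs

Attach an independent uniform variable $U$ to each score to break ties, and set
$$p_j=\frac1n\sum_{i=1}^n\Big[\mathbf 1\{S_{n+j}<S_i\}+\mathbf 1\{S_{n+j}=S_i,\ U_{n+j}\le U_i\}\Big].$$
The ordered vector $\mathbf p=(p_{(1)},\dots,p_{(m)})$ belongs to
$$A_{n,m}=\{a\in\{0,\tfrac1n,\dots,1\}^m:\ a_1\le\dots\le a_m\}.$$
Let $\mathcal U$ be the uniform law on this set. The main theorem of FHS, which builds on Gazin, Blanchard and Roquain (2024), states that $\mathbf p\sim\mathcal U$ when the $n+m$ scores are exchangeable. Any aggregation score $v:A_{n,m}\to\mathbb R$ then gives a valid p-value
$$\pi_v=\mathcal U\{a:v(a)\le v(\mathbf p)\},$$
and $y$ is kept when $\pi_v>\alpha$.

We call $v$ *monotone* if it is nondecreasing in each coordinate. This covers the majority, Bonferroni, Simes, quantile, Wilcoxon and area scores. It does not cover the two-sided score $-\|\mathbf p-\mathrm{Id}\|_q$ of FHS, but it covers the one-sided version $-\|(\mathrm{Id}-\mathbf p)_+\|_q$.

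### 2.2 Conformal prediction under dependence

Worst-case merging rules (Vovk and Wang, 2020; Gasparin, Wang and Ramdas, 2025) remain valid for dependent views, but their thresholds do not adapt when the dependence is weak.

Our sampling model is that of hierarchical conformal prediction (Dunn et al., 2023; Lee et al., 2023; Mallick et al., 2026). Those works predict new observations in a group, rather than calibrate arbitrary aggregations of a group larger than any calibration group.

Ramos et al. (2026) compare the law of the coverage of one threshold with its Beta benchmark under dependence. Noonan (2026) finds its asymptotic variance for clustered calibration data. Our coefficient $\rho$ sums, over many scales, indicator correlations of the kind used there.

For mixtures of i.i.d. laws, it is classical that asymptotic independence of two coordinates implies that of any fixed number of them (Sznitman, 1991). Hauray and Mischler (2014) quantify this in transport distances. Coverage requires a different control, uniform over rejection regions and sharp in $m$. To our knowledge, no such control was available.

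## 3 Joint distribution of the p-values of dependent views

**Key lemma.** The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le b$, cut $[0,1)$ into $2b$ half-open dyadic intervals, called *blocks*. Let $\mathcal P_\ell$ be the partition that cuts each block into $2^\ell$ equal cells. For a probability $Q$ on $[0,1)$, let $Q_\ell$ have density $q_\ell=Q(I)/|I|$ on each $I\in\mathcal P_\ell$, and put
$$\chi_\ell^2(Q)=\|q_\ell-1\|_2^2=\sum_{I\in\mathcal P_\ell}\frac{(Q(I)-|I|)^2}{|I|}.$$

**Lemma 1.** *Let $f:[0,1)^m\to[0,1]$ be Borel, symmetric and nonincreasing in each coordinate. For a probability $R$, set*
$$g(R)=\int f\,dR^{\otimes m},\qquad\Lambda(R)=m\int f\,d\big[(R-\lambda)\otimes\lambda^{\otimes(m-1)}\big].$$
*For every probability $Q$ and every $J\ge0$, with $\gamma_\ell=\sqrt m\,\chi_\ell(Q)$,*
$$|g(Q_J)-g(\lambda)-\Lambda(Q_J)|\le10\sum_{\ell=0}^J2^{-\ell/2}\min(\gamma_\ell,\gamma_\ell^2).$$

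The affine term $\Lambda$ disappears on averaging over items, and the average of $\gamma_\ell^2$ depends on two views only. Monotonicity provides the weights $2^{-\ell/2}$, which make the bound estimable.

**Joint distribution.** We replace exchangeability by the following condition.

**Assumption 1.** Each item of the class has its own law of scores. These laws are i.i.d. from an arbitrary distribution $\Pi$, called the *model*. Given the laws, all views are independent, and each is drawn from the law of its item.

By de Finetti's theorem, this holds when items are i.i.d. and the views of an item are the first terms of an infinite exchangeable sequence. Ties and duplicated views are allowed.

Let $S,S'$ be the scores of two views of one item, and let $F$ be their common marginal law. Put $Z=F((S,\infty))+(1-U)F(\{S\})$, which is uniform, and define $Z'$ likewise. We measure dependence by
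$$\rho=\sum_{\ell\ge0}2^{-\ell/2}\sum_{I\in\mathcal P_\ell}\Big(\mathbb P(Z'\in I\mid Z\in I)-|I|\Big)\in[0,\infty].$$
We also use the Hellinger distance $H$ between the law of $(S,S')$ and $F\otimes F$, with the convention $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is always finite, and $H^2$ is at most the mutual information of $S$ and $S'$.

A set $E\subset A_{n,m}$ is a *lower set* if $a\in E$ and $a'\le a$ coordinatewise imply $a'\in E$. These are exactly the rejection regions of monotone scores. Define
$$\delta=\max_{E\text{ lower set}}\big|\mathbb P(\mathbf p\in E)-\mathcal U(E)\big|.$$

**Theorem 1.** *Under Assumption 1, for all $n\ge1$ and $m\ge2$,*
$$\delta\le10\,m\rho\qquad\text{and}\qquad\delta\le C\,\Psi\big(m\sqrt b\,H\big).$$

**Remark 1.** Since $\mathbf p$ depends only on the tie-broken ranks, the theorem holds whenever these ranks have the same law as in a model satisfying Assumption 1. Exchangeable scores have the ranks of i.i.d. uniform scores, for which $\rho=H=0$. Lower sets determine a law on $A_{n,m}$, so this case is exactly the theorem of FHS.

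**Remark 2.** Neither monotonicity nor conditional independence can be dropped, even for $m=3$.

For monotonicity, take a prime $q$ and identify $q^2$ equal cells of $[0,1)$ with the affine plane $\mathbb F_q^2$. Let the law of an item be uniform on the cells of a uniformly random line. Two views share a cell with probability $1/q$ and otherwise occupy a uniform pair of distinct cells, so $H^2\le2/q$. Three views are always collinear, whereas three independent points are collinear with probability at most $2/q$. The total variation distance between the law of $\mathbf p$ and $\mathcal U$ therefore tends to $1$ as $n\to\infty$ and then $q\to\infty$.

For conditional independence, condition three independent uniform variables on an even number of them exceeding $1/2$. They are exchangeable and pairwise independent. Yet all three lie below $1/2$ with probability $1/4$ instead of $1/8$.

**Derived laws.** The other results of FHS transfer directly.

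**Corollary 1.** *Under Assumption 1, the law of $np_{(j)}$ is within Kolmogorov distance $\delta$ of $\mathrm{BetaBin}(n,j,m-j+1)$. The same holds for the vote count $\sum_j\mathbf 1\{np_j\ge k\}$ and $\mathrm{BetaBin}(m,n+1-k,k)$, for $1\le k\le n$. For every monotone $v$ and $t\in[0,1]$,*
$$t-\iota_v-\delta\le\mathbb P(\pi_v\le t)\le t+\delta,\tag{2}$$
*where $\iota_v$ is the mass of the largest atom of $v$ under $\mathcal U$.*

## 4 p-value aggregation with paired calibration

### 4.1 Construction of the correction

Since $\delta$ is unknown, we bound it by counting how often the two views of a pair fall in the same cell.

Call $M$ *admissible* if it is a power of two and $M\ge m\sqrt b$. For such an $M$, set
$$\varepsilon_M=\frac{m\sqrt b}M,\qquad L_M=\Big\lceil2\log_2\frac1{\varepsilon_M}\Big\rceil,\qquad\tau_M=\varepsilon_M\sqrt{L_M+4},\qquad w_\ell=2^{-\ell/2-(\ell-L_M)_+/4}.$$
Let $\mathcal P_\ell^M$ cut each block $B$ into cells of length $\max(2^{-\ell}|B|,1/M)$. This is possible because $M\ge2^b$. For $i,i'\in[M]$, define
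$$\Gamma_M(i,i')=\sum_{\ell=0}^{\log_2M}w_\ell\Bigg(\sum_{I\in\mathcal P_\ell^M}\frac{\mathbf 1\{\frac{i-1}M\in I,\ \frac{i'-1}M\in I\}}{|I|}-1\Bigg).$$

Let $N\ge2$, and let $N_0$ be the largest power of $4$ with $2N_0\le N$. Let $\mathcal M$ be the set of admissible $M\le\sqrt{N_0}$. If $\mathcal M$ is empty, put $\widehat\Delta=1$. Otherwise proceed as follows, breaking ties as before.

1. Take the first views of $N_0-1$ pairs and sort their scores in decreasing order. For each $M\in\mathcal M$, the scores of ranks $N_0/M,\,2N_0/M,\dots$ delimit $M$ bins, numbered in this order.
2. Let $\hat\theta_M$ be the average of $\Gamma_M(i,i')$ over $N_0$ other pairs, where $i,i'$ are the bins of the two views.
3. Return
$$\widehat\Delta=\min\Big\{1,\ \min_{M\in\mathcal M}\big(40m(\hat\theta_M)_++160\tau_M\big)+300\sum_{M\in\mathcal M}\tau_M\frac{M^2}{N_0}\Big\}.$$

### 4.2 Coverage guarantee

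The correction is computed once per class and depends on neither $v$ nor $\alpha$.

**Theorem 2.** *Under Assumption 1, for every monotone $v$ and every $\alpha\in(0,1)$, the set*
$$\mathcal C_\alpha^v=\{y:\ \pi_v(y)+\widehat\Delta(y)>\alpha\}$$
*satisfies (1). Moreover, with $x=m\sqrt b\,(H+N^{-1/2})$,*
$$\big(\mathbb E\widehat\Delta^2\big)^{1/2}\le C\Psi(x),\qquad\mathbb P(y\in\mathcal C_\alpha^v\mid Y=y)\le1-\alpha+\iota_v+C\Psi(x).$$

Each label, right or wrong, is thus tested by the rule of FHS at level $\alpha-\widehat\Delta$. When the views are independent, this level tends to $\alpha$ as soon as $N\gg m^2\log m$.

## 5 Lower bounds

Let $\Pi_0$ be the model in which all scores are independent and uniform on $[-1,0]$.

**Theorem 3.** *Fix $\alpha\in(0,1/4]$. The following hold for $n$ large enough, given the other parameters.*

*(a) For all $m\ge2$ and $r>0$, some model has $\rho\le r$ and $\delta\ge c\min(1,mr)$. For all large $m$ and all $r>0$, some model has $H\le r$ and*
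$$\delta\ge c\min\Big(1,\ mr\frac{\sqrt{\log m}}{\log\log m}\Big).$$

*(b) Let $\widetilde\Delta\ge0$ be a possibly randomized function of the $N\ge1$ pairs. Suppose that $\mathbb P(\pi_v+\widetilde\Delta\le\alpha)\le\alpha$ for every model and every monotone $v$. Then, under $\Pi_0$,*
$$\big(\mathbb E\widetilde\Delta^2\big)^{1/2}\ge c_\alpha\min\big(1,\ m\sqrt{b/N}\big).$$

*(c) Let $m\to\infty$ with $N=o\big(m^2\log m/(\log\log m)^2\big)$, and let the calibration scores of $y$ follow $\Pi_0$. There are a monotone $v$ and finitely many laws $G_j$, depending on $m$, with the following two properties when the test scores are i.i.d. from $G_j$.*

- *For every $j$, the uncorrected rule $\pi_v\le\alpha$ excludes $y$ with probability $1-o(1)$.*
- *Any rule based on these scores and valid under Assumption 1 excludes $y$ with probability at most $2\alpha+o(1)$ for some $j$.*

Theorem 2 and part (b) give a sharp threshold. A correction valid for all monotone scores and all $n$ can vanish under independence if and only if $N/(m^2\log m)\to\infty$.

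**Remark 3.** Under strong dependence, $\widehat\Delta$ may exceed $\alpha$, and the label is then always kept. Theorem 2 can be applied to fewer views in that case. Some limitation of this kind is unavoidable. Suppose that the density of an item is $1+au$ or $1-au$ with equal probabilities, where $u=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Then $H\le a^2$, and $O(a^{-2})$ views distinguish $1+au$ from the marginal density. Yet no valid rule rejects an item of density $1+au$ with probability above $2\alpha$, however large $m$ is.

## 6 Conclusion and limitations

Two views per item control how far the ordered conformal p-values of $m$ views are from uniform. They also suffice to restore class conditional coverage for every monotone aggregation.

The threshold $m^2\log m$ is sharp, but the rates in Theorems 2 and 3(b) differ by the factor $\sqrt{\log(e/x)}$ in $\Psi$. The constants in $\widehat\Delta$ are explicit but far too large for rare classes, and we report no experiments. Reducing them for specific scores is a natural next step.

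## References

- Dunn, Wasserman, Ramdas (2023). Distribution-free prediction sets for two-layer hierarchical models. arXiv:1809.07441.
- Fermanian, Hebiri, Salmon (2025). Class conditional conformal prediction for multiple inputs by p-value aggregation. arXiv:2507.07150.
- Gasparin, Wang, Ramdas (2025). Combining exchangeable p-values. *PNAS*.
- Gazin, Blanchard, Roquain (2024). Transductive conformal inference with adaptive scores. arXiv:2310.18108.
- Hauray, Mischler (2014). On Kac's chaos and related problems. *J. Funct. Anal.*
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Ingster, Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Lee, Barber, Willett (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Mallick, Tchetgen Tchetgen, Dobriban, Lee (2026). Generalized hierarchical conformal prediction. arXiv:2608.15500.
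- Noonan (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.
- Ramos, Graziadei, Cabezas (2026). Conformal prediction via transported Beta laws. arXiv:2605.19024.
- Sznitman (1991). Topics in propagation of chaos. *Saint-Flour XIX*. Springer.
- Vovk, Wang (2020). Combining p-values via averaging. *Biometrika*.

## A Proofs

### A.1 Proof of Lemma 1

Write $\mathcal R(R)=g(R)-g(\lambda)-\Lambda(R)$ and $\varphi_R(x)=\int f(x,z)\,R^{\otimes(m-1)}(dz)$. The function $\varphi_R$ is nonincreasing with values in $[0,1]$. The partitions are nested, so $\chi_\ell$ is nondecreasing in $\ell$ and $\|q_\ell-q_{\ell-1}\|_2\le\chi_\ell$. Call $R$ *balanced* if $R(B)\ge|B|/2$ for every block $B$.

**Step 1: oscillations.** Define the seminorm $\omega(\varphi)=\big(\sum_B|B|\operatorname{osc}_B(\varphi)^2\big)^{1/2}$, where $\operatorname{osc}=\sup-\inf$. A nonincreasing $\varphi$ *dominates* $\psi$ if $|\psi(x)-\psi(x')|\le|\varphi(x)-\varphi(x')|$ for all $x,x'$.

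The oscillations of a monotone function on the cells of a block add up to at most its oscillation on the block. Hence, if $\varphi$ dominates $\psi$,
$$\sum_{I\in\mathcal P_{\ell-1}}|I|\operatorname{osc}_I(\psi)^2\le2^{-(\ell-1)}\omega(\varphi)^2.$$
On each such cell $I$, the function $q_\ell-q_{\ell-1}$ integrates to zero, and $\psi$ is within $\operatorname{osc}_I(\psi)/2$ of a constant. By Cauchy–Schwarz,
$$m\Big|\int\psi\,(q_\ell-q_{\ell-1})\,d\lambda\Big|\le2^{-(\ell+1)/2}\gamma_\ell\,\sqrt m\,\omega(\varphi).\tag{3}$$

Next, let $\varphi$ be nonincreasing with values in $[0,h]$, and suppose $R(B)\ge\beta|B|$ for all blocks. We claim that
$$m\,\omega(\varphi)^2\le6\beta^{-1}m\operatorname{Var}_R(\varphi)+h^2.\tag{4}$$
Number the blocks from left to right, and let $e_i$ be the $R$-average of $\varphi-\int\varphi\,dR$ on $B_i$. For an interior block, $\operatorname{osc}_{B_i}(\varphi)^2\le(e_{i-1}-e_{i+1})^2\le2e_{i-1}^2+2e_{i+1}^2$. The neighbors of a block have total length at most three times its own. The interior blocks therefore contribute at most $6\sum_i|B_i|e_i^2\le6\beta^{-1}\operatorname{Var}_R(\varphi)$ to $\omega(\varphi)^2$. The two end blocks have length $2^{-b}\le1/m$, and their oscillations sum to at most $h$. This proves (4).

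**Step 2: first projections.** The first-order projections of $f$ under $R^{\otimes m}$ are orthogonal (Hoeffding, 1948), so $m\operatorname{Var}_R(\varphi_R)\le\operatorname{Var}(f)\le1/4$. By Cauchy–Schwarz and (4), respectively,
$$|\Lambda(Q_0)|\le\gamma_0/2,\qquad\sqrt m\,\omega(\varphi_R)\le2\quad\text{for balanced }R.\tag{5}$$

**Step 3: variation of the projection.** Let $R$ be balanced, with a density $r$ such that $\sqrt m\|r-1\|_2\le\gamma$. We show that $\varphi_R-\varphi_\lambda$ is dominated by some $\varphi$ with
$$\sqrt m\,\omega(\varphi)\le4\min(1,\gamma).\tag{6}$$
If $\gamma\ge1$, take $\varphi=\varphi_R+\varphi_\lambda$ and use (5). If $\gamma<1$, take
$$\varphi(x)=\int f(x,z)W(z)\,dz,\qquad W(z)=\Big|\prod_{j=1}^{m-1}r(z_j)-1\Big|.$$
This function dominates $\varphi_R-\varphi_\lambda$ because $f$ is monotone. Also $0\le\varphi\le\|W\|_2$, and $\|W\|_2^2\le e^{\gamma^2}-1\le e\gamma^2$.

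To bound the variance of $\varphi$, let $u$ be centered with $\|u\|_2=1$, and let $X_1,\dots,X_m$ be i.i.d. uniform. Put $G=\sum_ju(X_j)W(X_{-j})$, where $X_{-j}$ omits $X_j$. Then $\mathbb EG=0$, so
$$m\int\varphi u\,d\lambda=\mathbb E[f(X)G]\le\tfrac12\|G\|_2.$$
Expanding the square gives
$$\|G\|_2^2=m\|W\|_2^2+m(m-1)\,\mathbb E\Big(\int u(x)W(x,X_3,\dots,X_m)\,dx\Big)^2.$$
The last square is at most the variance of $W$ in its first argument, and removing the absolute value in $W$ can only increase that variance. Its expectation is thus at most $(\gamma^2/m)(1+\gamma^2/m)^{m-2}\le e\gamma^2/m$.

It follows that $\|G\|_2^2\le2em\gamma^2$. Taking the supremum over $u$ yields $m\operatorname{Var}_\lambda(\varphi)\le e\gamma^2/2$. Now (4), applied with $\lambda$ and $\beta=1$, gives $m\,\omega(\varphi)^2\le4e\gamma^2\le16\gamma^2$. This proves (6).

**Step 4: balanced $Q$.** For $\ell\ge1$, let $R_t=(1-t)Q_{\ell-1}+tQ_\ell$. Each $R_t$ satisfies the hypotheses of Step 3 with $\gamma=\gamma_\ell$. Differentiating in $t$,
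$$\mathcal R(Q_\ell)-\mathcal R(Q_{\ell-1})=m\int_0^1\!\!\int(\varphi_{R_t}-\varphi_\lambda)(q_\ell-q_{\ell-1})\,d\lambda\,dt.$$
By (3) and (6), its absolute value is at most $3\cdot2^{-\ell/2}\min(\gamma_\ell,\gamma_\ell^2)$.

It remains to bound $\mathcal R(Q_0)$. This is the integral of $f$ against the centered function $\prod_jq_0(x_j)-1-\sum_j(q_0(x_j)-1)$, whose squared norm is $(1+\chi_0^2)^m-1-m\chi_0^2$. If $\gamma_0\le1$, this squared norm is at most $\gamma_0^4$, so $|\mathcal R(Q_0)|\le\gamma_0^2/2$. If $\gamma_0>1$, then $|\mathcal R(Q_0)|\le1+\gamma_0/2\le2\gamma_0$ by (5). Summing over $\ell$ proves the lemma in this case.

**Step 5: unbalanced $Q$.** Some block satisfies $\chi_0^2>|B|/4>1/(8m)$. Hence $\gamma_\ell^2>1/8$ for all $\ell$, which gives
$$1\le8\min(\gamma_0,\gamma_0^2),\qquad\gamma_\ell\le\sqrt8\min(\gamma_\ell,\gamma_\ell^2).$$
We bound $|g(Q_J)-g(\lambda)|$ by $1$, and we bound $\Lambda(Q_J)$ by (5) and by (3) with $\psi=\varphi=\varphi_\lambda$:
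$$|\mathcal R(Q_J)|\le1+\frac{\gamma_0}2+\sqrt2\sum_{\ell=1}^J2^{-\ell/2}\gamma_\ell.$$
The resulting constants are $8+\sqrt2$ at level $0$ and $4$ at the other levels. ∎

### A.2 Reduction to the uniform scale

Transform every pair $(S_i,U_i)$ into $Z_i$ as in Section 3. Almost surely, $p_j=n^{-1}\#\{i\le n:Z_i\le Z_{n+j}\}$. The variables $Z_1,\dots,Z_n$ are i.i.d. uniform and independent of the test item. Given that item, the $Z_{n+j}$ are i.i.d. from a random law $Q$ with $\mathbb EQ=\lambda$.

For a lower set $E$ and $x\in[0,1]^m$, let $f(x)$ be the probability that $\mathbf p\in E$ when the test values equal $x$. This function is symmetric, nonincreasing, and $n$-Lipschitz in each coordinate. With $g$ as in Lemma 1,
$$\mathbb P(\mathbf p\in E)=\mathbb Eg(Q),\qquad\mathcal U(E)=g(\lambda).\tag{7}$$
The second identity holds because the interleavings of two independent uniform samples are equally likely and are in bijection with $A_{n,m}$.

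**Lemma 2.** *Let $M$ be admissible. Cut $[0,1)$ into $M$ consecutive deterministic bins of lengths $D_1,\dots,D_M$, and let $i,i'$ be the bins of $Z,Z'$. Put*
$$\xi=M\sum_k(D_k-1/M)^2,\qquad\theta=\mathbb E\,\Gamma_M(i,i'),\qquad V=51b(L_M+4).$$
*Then $\theta\ge0$ and*

*(i) $\delta\le20m\theta+29\varepsilon_M+m\xi/4$;*

*(ii) $\operatorname{Var}\Gamma_M(i,i')\le V+14M\theta$;*

*(iii) $\theta\le7\xi+4H\sqrt V+56MH^2$.*

*Proof.* Write $L=L_M$ and $J=\log_2M$, and note that $\sum_\ell w_\ell\le3.5$. Let $\widetilde Q$ spread the $Q$-mass of bin $k$ uniformly over $[(k-1)/M,k/M)$, and let $\overline Q=\mathbb E\widetilde Q$. Both measures have constant density on the cells of $\mathcal P_J$, and their $\chi_\ell$ is unchanged if $\mathcal P_\ell$ is replaced by $\mathcal P_\ell^M$. Therefore, using Jensen's inequality,
$$\theta=\sum_{\ell\le J}w_\ell\,\mathbb E\chi_\ell^2(\widetilde Q)\ \ge\ \theta_0:=\sum_{\ell\le J}w_\ell\,\chi_\ell^2(\overline Q),\qquad0\le\theta_0\le3.5\,\xi.$$

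(i) In Lemma 1, bound the minimum by $\gamma_\ell^2$ for $\ell\le L$. For $\ell>L$, use $\gamma_\ell\le t\gamma_\ell^2+1/(4t)$ with $t=2^{-(\ell-L)/4}$. Since $\sum_{k\ge1}2^{-k/4}<5.3$ and $2^{-L/2}\le\varepsilon_M$, we obtain
$$|\mathcal R(R)|\le10m\sum_{\ell\le J}w_\ell\chi_\ell^2(R)+13.5\,\varepsilon_M\qquad\text{for }R\in\{\widetilde Q,\overline Q\}.$$

Let $f^+$ and $f^-$ evaluate $f$ after rounding each coordinate to the left and right end of its bin, respectively. Then $f^-\le f\le f^+$. Both are symmetric nonincreasing functions of the bin indices, so we may view them as step functions on the regular grid and apply the last display. As $\mathbb E\Lambda(\widetilde Q)=\Lambda(\overline Q)$,
$$\Big|\mathbb E\int f^\pm dQ^{\otimes m}-\int f^\pm d\lambda^{\otimes m}\Big|\le20m\theta+27\varepsilon_M.$$

Let $D=\max_kD_k$. Monotonicity gives $f^+(x)\le f((x-D)_+)$ and $f^-(x)\ge f((x+D)\wedge1)$, with operations taken coordinatewise. Each shift moves the uniform law by at most $D$ in total variation. Hence $\int f^\pm d\lambda^{\otimes m}$ is within $mD$ of $g(\lambda)$. Finally, $D\le1/M+\sqrt{\xi/M}\le2/M+\xi/4$. With (7), this gives (i).

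(ii) Let $\Gamma^+=\Gamma_M+\sum_\ell w_\ell\ge0$. It vanishes unless the two grid points lie in one block $B$. In that case, let $h_\ell$ be the length of the cells of $\mathcal P_\ell^M$ in $B$, and let $\mathbf 1_\ell$ indicate that the two points share such a cell. Then
$$(\Gamma^+)^2\le2\sum_\ell\frac{w_\ell\mathbf 1_\ell}{h_\ell}\sum_{j\le\ell}\frac{w_j}{h_j},\qquad\sum_{j\le\ell}\frac{w_j}{h_j}\le\min\Big(\frac{6.3\,w_\ell2^\ell}{|B|},\ 3.5M\Big).$$
The first bound in the minimum holds because $w_j2^j$ grows by a factor of at least $2^{1/4}$ at each step.

Both grid points fall in a cell $I$ with probability $\mathbb E\widetilde Q(I)^2\le2|I|^2+2\,\mathbb E(\widetilde Q(I)-|I|)^2$. Using the first bound in the minimum for the first term and the second bound for the second term,
$$\mathbb E(\Gamma^+)^2\le4\cdot6.3\cdot2b\sum_\ell w_\ell^22^\ell+14M\theta\le V+14M\theta,$$
because $\sum_\ell w_\ell^22^\ell\le L+4$.

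(iii) Let $\mu$ be the law of $(i,i')$ and $\mu_0$ the product of its marginals. Their Hellinger distance is at most $H$, by data processing. The computation in (ii), applied to $\overline Q$, gives $\int(\Gamma^+)^2d\mu_0\le V+14M\theta_0$. By Cauchy–Schwarz,
$$\theta-\theta_0=\int\Gamma^+d(\mu-\mu_0)\le2H\sqrt{V+14M\theta}\le2H\sqrt V+\frac\theta2+28MH^2.$$
Rearranging proves (iii). ∎

We use below that $m\sqrt V/M=\sqrt{51}\,\tau_M$ and $2\varepsilon_M\le\tau_M\le3\Psi(\varepsilon_M)$. We also use that $\Psi$ is nondecreasing and that $\Psi(tx)\le t\Psi(x)$ for $t\ge1$.

### A.3 Proofs of Theorem 1 and Corollary 1

Since $\mathbb P(Z\in I,Z'\in I)=\mathbb EQ(I)^2$ and $\mathbb EQ=\lambda$, we have
$$\rho=\sum_\ell2^{-\ell/2}\,\mathbb E\chi_\ell^2(Q),\qquad\mathbb E\Lambda(Q_J)=0.$$
Lemma 1 gives $|\mathbb Eg(Q_J)-g(\lambda)|\le10m\rho$. As $f$ is continuous, $g(Q_J)\to g(Q)$ when $J\to\infty$. Dominated convergence and (7) yield the first bound.

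For the second bound, put $x=m\sqrt b\,H$. If $H=0$ then $\rho=0$, and if $x>1/2$ the bound is trivial. Otherwise let $M$ be the largest power of two not exceeding $1/H$. It is admissible, and $\varepsilon_M\le2x$. Apply Lemma 2 with equal bins, so that $\xi=0$. Part (iii) gives $\theta\le(4\sqrt V+56)/M$, and part (i) gives $\delta\le C\tau_M\le C\Psi(x)$.

For the corollary, the sublevel sets of $p_{(j)}$, of the vote count and of $\pi_v$ are lower sets. Under $\mathcal U$, the first two statistics have the stated Beta-Binomial laws (FHS, key lemma of Section 3), and $t-\iota_v\le\mathcal U(\pi_v\le t)\le t$. ∎

### A.4 Proof of Theorem 2

**The bins.** On the uniform scale, the bins for $M\in\mathcal M$ have lengths $D_k\sim\mathrm{Beta}(N_0/M,\,N_0-N_0/M)$. These have mean $1/M$ and variance at most $1/(MN_0)$. Their kurtosis is at most $9$, as for any Beta law with both parameters at least $1$. Let $\xi_M,\theta_M,V_M$ be the quantities of Lemma 2, computed conditionally on the bins. Then
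$$\mathbb E\xi_M\le M/N_0,\qquad\|\xi_M\|_2\le3M/N_0.\tag{8}$$

**Validity.** We may assume that $\mathcal M$ is nonempty. Write $\widehat\Delta=\min(1,X+\zeta)$, where $X\ge0$ is the minimum over $\mathcal M$ and $\zeta$ is the deterministic last term.

Let $\kappa_M=\theta_M+\sqrt{V_M}/M$. Apply $2z\le\kappa_M+z^2/\kappa_M$ to $z=\theta_M-\hat\theta_M$ to get
$$\theta_M\le2\hat\theta_M+\frac{\sqrt{V_M}}M+\frac{(\theta_M-\hat\theta_M)^2}{\kappa_M}.$$
By Lemma 2(ii), the last term has conditional mean at most $(M\sqrt{V_M}+14M)/N_0$. Lemma 2(i) now gives
$$\delta\le40m(\hat\theta_M)_++160\tau_M+\Xi_M,\qquad\Xi_M=\frac{20m(\theta_M-\hat\theta_M)^2}{\kappa_M}+\frac{m\xi_M}4,$$
since $20\sqrt{51}+29/2<160$. By (8) and $m/M\le\tau_M/2$,
$$\mathbb E\,\Xi_M\le\frac{M^2}{N_0}\Big(20\sqrt{51}\,\tau_M+281\frac mM\Big)\le300\,\tau_M\frac{M^2}{N_0}.$$
Hence $\mathbb E(\delta-X)_+\le\sum_M\mathbb E\,\Xi_M\le\zeta$.

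The label is excluded only if $\pi_v\le\alpha-\zeta-X$, which is impossible when $\zeta>\alpha$. Otherwise, since $X$ is independent of $\pi_v$, inequality (2) bounds the probability of exclusion by
$$\mathbb E(\alpha-\zeta-X+\delta)_+\le\alpha-\zeta+\mathbb E(\delta-X)_+\le\alpha.$$

**Size.** We may assume $x\le1/6$. Let $M$ be the largest power of two not exceeding $\min(\sqrt{N_0},1/H)$. Since $N_0>N/8$, we have $\varepsilon_M\le6x$, so $M\in\mathcal M$.

Lemma 2(iii) and (8) give $\|\theta_M\|_2\le C\sqrt{V_M}/M$. Lemma 2(ii) then gives
$$\mathbb E(\hat\theta_M-\theta_M)^2\le\frac{V_M+14M\,\mathbb E\theta_M}{N_0}\le\frac{CV_M}{M^2}.$$
Therefore $\|X\|_2\le C\tau_M\le C\Psi(x)$. The quantity $\tau_MM^2$ at least doubles when $M$ doubles, so $\zeta\le600\,\tau_{\sqrt{N_0}}\le C\Psi(x)$. This bounds $\|\widehat\Delta\|_2$.

Finally, (2) and independence show that the coverage is at most $1-\alpha+\iota_v+\delta+\mathbb E\widehat\Delta$. Theorem 1 completes the proof. ∎

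### A.5 Proof of Theorem 3

We describe models through the law $Q$ of $Z$ given the item, with $\mathbb EQ=\lambda$ and scores $S=-Z$. Parts (b) and (c) use the classical second-moment method for mixtures (Ingster and Suslina, 2003).

**Large $n$.** As $n\to\infty$, each $p_j$ converges almost surely to the corresponding test value, now denoted $z_j$. Suppose that $v$ is symmetric and almost everywhere continuous on $[0,1]^m$, with a continuous distribution function $F_v$ under $\lambda^{\otimes m}$. If $z$ has a density, then $\pi_v\to\pi_\infty:=F_v(v(z))$ almost surely. The limit has no atoms, so the distribution functions converge uniformly.

**Building blocks.** For $m\ge4$, let $d=\lfloor\frac12\log_2m\rfloor$. For $j\in[d]$, let $t_j$ be the midpoint of $[2^{-j},2^{-j+1})$, and set
$$\psi_j=2^{j/2}\big(\mathbf 1_{[2^{-j},t_j)}-\mathbf 1_{[t_j,2^{-j+1})}\big),\qquad T_j=2^{j/2}\big(\mathbf 1_{[0,t_j)}-t_j\big).$$
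All these functions are centered and bounded by $m^{1/4}$. The $\psi_j$ are orthonormal with disjoint supports, and the $T_j$ are nonincreasing. In $L^2(\lambda)$,
$$\langle T_i,\psi_j\rangle=\tfrac12\mathbf 1\{i=j\},\qquad0\le\langle T_i,T_j\rangle\le\tfrac32\,2^{-|i-j|/2}.\tag{9}$$

**First family.** For $\sigma\in\{\pm1\}^d$, put $u_\sigma=d^{-1/2}\sum_j\sigma_j\psi_j$. Let $a=c_0/\sqrt m$, where $c_0=c_0(\alpha)\ge2$ is chosen below. Assume first that $m\ge c_0^4$, so that $|au_\sigma|\le1$. For $\eta\in(0,1]$, the model $\Pi_\sigma$ gives $Q$ the density $1$ with probability $1-\eta$, and each of the densities $1\pm au_\sigma$ with probability $\eta/2$.

We claim that there is $c_1=c_1(\alpha)\in(0,1/8]$ such that, for large $n$, each $\sigma$ admits a monotone $v$ with
$$\mathbb P_\sigma(\pi_v\le t)\ge t+c_1\eta\qquad\text{for all }t\in[\alpha/2,\alpha].\tag{10}$$
Since $\Pi_\sigma=\Pi_{-\sigma}$, we may assume that at least half of the signs are positive. Put
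$$T(x)=d^{-1/2}\sum_{j:\sigma_j=1}T_j(x)+\frac{1/2-x}4,\qquad v(z)=-m^{-1/2}\sum_{k=1}^mT(z_k).$$
The function $T$ is centered and strictly decreasing, so $F_v$ is continuous. Its first term has norm at most $3$ by (9), and its second term has norm at most $1/12$. Thus $\|T\|_2^2\le10$ and $\langle T,u_\sigma\rangle\ge1/4-1/12=1/6$.

By Chebyshev's inequality, $\pi_\infty\le\alpha/2$ whenever $-v(z)\ge\sqrt{20/\alpha}$. Under the density $1+au_\sigma\le2$, the variable $-v(z)$ has mean at least $c_0/6$ and variance at most $20$. Choose $c_0$ so that this event then has probability at least $7/8$. For $t\in[\alpha/2,\alpha]$,
$$\mathbb P_\sigma(\pi_\infty\le t)\ge(1-\eta)t+7\eta/16\ge t+3\eta/16,$$
which gives (10).

For the finitely many $2\le m<c_0^4$, take instead $d=a=1$, $u_{\pm1}=\pm(\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)})$ and $v(z)=\max_kz_k$. With $h=\min(x,1-x)$,
$$\mathbb P_\sigma(\pi_\infty\le x^m)=(1-\eta)x^m+\frac\eta2\big[(x+h)^m+(x-h)^m\big].$$
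Strict convexity and compactness give (10) again. In both cases, $a^2\le C_\alpha/m$ and $d\ge c_\alpha b$.

**First claim of (a).** Take $\alpha=1/4$. By (10) and (2), $\delta\ge c_1\eta$. Also $\mathbb E\chi_\ell^2(Q)\le\eta a^2$, so $\rho\le3.5\,\eta a^2$. Choose $\eta=\min(1,r/(3.5a^2))$.

**Proof of (b).** For all $x\ge0$, inequality (10) implies
$$\mathbb P_\sigma(\pi_v\le\alpha-x)\ge\alpha+c_1\eta-x/\alpha.$$
Indeed, this is immediate for $x\le\alpha/2$, and the right-hand side is negative for larger $x$. Since $\widetilde\Delta$ is independent of $\pi_v$, validity forces $\mathbb E_\sigma\widetilde\Delta\ge\alpha c_1\eta$ for every $\sigma$.

Under $\Pi_\sigma$, a pair has density $1+\eta a^2\,u_\sigma\otimes u_\sigma$. Let $\mathcal L$ be the density of the $N$ pairs, averaged over a uniform $\sigma$. Choose $\eta=\min\big(1,\sqrt{d/N}/(2a^2)\big)$. For independent uniform $\sigma,\sigma'$,
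$$\mathbb E_0\mathcal L^2=\mathbb E\Big(1+\eta^2a^4\frac{(\sigma\cdot\sigma')^2}{d^2}\Big)^N\le\mathbb E\exp\Big(\frac{(\sigma\cdot\sigma')^2}{4d}\Big)\le\sqrt2,$$
because $\sigma\cdot\sigma'/\sqrt d$ is $1$-sub-Gaussian. By Cauchy–Schwarz,
$$\alpha c_1\eta\le\mathbb E_0[\mathcal L\widetilde\Delta]\le2^{1/4}\big(\mathbb E_0\widetilde\Delta^2\big)^{1/2}.$$
Since $\eta\ge c_\alpha\min(1,m\sqrt{b/N})$, this proves (b).

**Second family.** Let $m$ be large and $a=6\sqrt{(\log d)/m}$, so that $|a\psi_j|\le1$. Give $Q$ the density $1$ with probability $1-\eta$, and each of the $2d$ densities $1\pm a\psi_j$ with probability $\eta/(2d)$. A pair has density $1+\eta a^2d^{-1}\sum_j\psi_j\otimes\psi_j$. Its chi-square divergence from $\lambda\otimes\lambda$ is $\eta^2a^4/d$, so $H\le\eta a^2/\sqrt d$.

Let $G_j$ have density $1+a\psi_j$, and define
$$\Sigma_j(z)=m^{-1/2}\sum_kT_j(z_k),\qquad v=-\max_j\Sigma_j,\qquad E=\{v<-2\sqrt{\log d}\}.$$
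Under $\lambda^{\otimes m}$, each $\Sigma_j$ has variance at most $3/2$ and summands bounded by $m^{-1/4}$. By Bernstein's inequality, $E$ has probability at most $d\exp\big(-4\log d/(3+o(1))\big)=o(1)$.

Under $G_j^{\otimes m}$, the variable $\Sigma_j$ has mean $3\sqrt{\log d}$ and variance at most $3$. So $E$ has probability $1-o(1)$, uniformly in $j$. Both estimates transfer to $\mathbf p$ for large $n$, since almost surely $T_j(p_k)=T_j(z_k)$ eventually.

**Second claim of (a).** We obtain $\mathbb P(\mathbf p\in E)\ge(1-\eta)\,\mathcal U(E)+\frac\eta2(1-o(1))$ with $\mathcal U(E)=o(1)$. Hence $\delta\ge\eta/4$ for large $m$. Choose $\eta=\min(1,r\sqrt d/a^2)$.

**Proof of (c).** On $E$ we have $\pi_v\le\mathcal U(E)\le\alpha$ for large $m$, which proves the first property.

For the second, take $\eta=1$. Under this model, the test item has law $G_j$ with probability $1/(2d)$. A valid rule therefore excludes $y$ with probability at most $2\alpha$ on average over the $G_j$.

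Now replace the calibration data by data from $\Pi_0$. The single views keep the same law. The chi-square divergence between the two laws of the $N$ pairs is $(1+a^4/d)^N-1$, which is $o(1)$ by the assumption on $N$. Each probability of exclusion thus changes by $o(1)$, uniformly in $j$, and at least one of them is at most $2\alpha+o(1)$. ∎
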